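# PATHWISE STOCHASTIC CONTROL AND STOCHASTIC HJB EQUATIONS: SHARP REGULARITY EXPONENTS FOR THE CONDITIONED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pathwise stochastic control problem of Lions–Souganidis and Buckdahn–Ma, in which the cost is conditioned on a Brownian motion $B$ entering the state equation through $\theta(X)\circ dB$. The controlled drift and diffusion are bounded, Lipschitz and possibly degenerate, and the terminal cost is bounded and continuous. Earlier results for this class require more than two derivatives of $\theta$. We assume only that $\theta\in C_b^\gamma$ for some $\gamma>3/2$, with more than two derivatives along those directions in which the control acts on the diffusion. We prove that the value function has a continuous version, satisfies the Bellman principle, and is the unique bounded stochastic viscosity solution of the stochastic Hamilton–Jacobi–Bellman equation. Counterexamples show that neither $3/2$ nor $2$ can be lowered. The endpoint cases are left open.

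**Key words.** pathwise stochastic control, Bellman principle, stochastic viscosity solutions, rough paths, stochastic sewing

**AMS subject classifications.** 93E20, 49L25, 60H15, 60L20

## 1. Introduction

This paper concerns the pathwise stochastic control problem proposed by Lions and Souganidis [19] and developed by Buckdahn and Ma [4]. Given independent Brownian motions $W$ and $B$, one considers

$$dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t+\theta(X_t)\circ dB_t,\qquad X_s=x, \tag{1.1}$$

$$V(s,x)=\operatorname*{essinf}_{\alpha}E\{H(X_T)\mid\mathcal F^B_T\}, \tag{1.2}$$

where the controls are adapted to $W$. In the investment model of [4], $B$ represents private information. The main theorem of [4] asserts that, for $\theta$ of class $C^4$, the field $V$ is the unique stochastic viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation

$$dV+\inf_{u\in U}\mathcal L^uV\,dt+DV\,\theta\circ dB_t=0,\qquad V(T,\cdot)=H, \tag{1.3}$$

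where $\mathcal L^u=\frac12\operatorname{tr}(\sigma\sigma^T(\cdot,u)D^2)+b(\cdot,u)\cdot D$. The proof removes $B$ by a Doss–Sussmann transformation, which needs a smooth flow.

Later work treats $B$ as a rough path. See [5, 3] for rough viscosity solutions, and [8, 1, 2, 14] for control, duality and maximum principles. The closest result is that of Friz, Lê and Zhang [15]. Using the rough SDEs of [13], they obtain continuity of the value function, dynamic programming and rough stability of the HJB equation for $\theta\in C_b^{2+}$. This is the usual requirement of rough path theory, and they do not need $B$ to be Brownian.

For equations without control, the law of the noise is known to allow less regularity. See Davie [7, section 4] and Lyons and Yang [20] for Brownian motion, and Matsuda and Mayorcas [22] for fractional noise. Those results fix the equation and then discard a null set. In (1.2) the infimum is taken after $B$ is revealed, so we need estimates that hold for all controls at once.

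We determine how many derivatives this takes. Let $\mathcal S$ be the span of the columns of the matrices $\sigma(x,u)-\sigma(x,u')$. Let $b,\sigma$ be bounded and Lipschitz in $x$, and let $H$ be bounded and continuous. We prove that $V$ has a continuous version, satisfies the Bellman principle, and is the unique bounded stochastic viscosity solution of (1.3) (Theorem 6.7), provided that

$$\theta\in C_b^{3/2+}\qquad\text{and}\qquad \partial_e\theta\in C_b^{1+}\ \text{ for all } e\in\mathcal S. \tag{1.4}$$

No ellipticity is assumed. If only the drift is controlled, the second condition is void and the exponent $2$ of [15] drops to $3/2$. The same happens when the control enters only the diffusion of coordinates on which $\theta$ does not depend, which is the structure of the investment model in [4]. Every $\theta\in C_b^{2+}$ satisfies (1.4).

Both exponents are sharp (Theorem 7.1). The value function can be discontinuous for $\theta\in C_b^\gamma$ with any $\gamma<3/2$, even if $\sigma=0$. It can be discontinuous for any $\gamma<2$ if $\sigma$ is controlled, so the exponent in [15] cannot be lowered for general $\sigma$. Here is the heuristic reason. The controller needs a time $\delta^\nu$ to move the state by $\delta$, where $\nu=1$ for the drift and $\nu=2$ for the diffusion. By aligning an oscillation of $\theta$ of size $\delta^\gamma$ with the increments of $B$, the controller creates a drift of order $\delta^{\gamma-\nu/2}$. This is harmless only if $\gamma\ge1+\nu/2$.

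Three restrictions should be stated. We take $\theta$ bounded, as in [15], so linearly growing $\theta$ is not covered. We use the Brownian law of $B$, and the exceptional null set depends on $\theta$. We do not decide the endpoint cases $C^{3/2}$ and $C^2$.

Several tools are borrowed. The discrete scheme and its a priori bound follow [7, 13], and we use a discrete form of stochastic sewing [18]. Integrating out the noise as a function of a finite-dimensional parameter is an idea of Catellier and Gubinelli [6]. The time reversal in Lemma 3.2 comes from [21, 11]. The comparison proof uses convex duality in the spirit of [10], relaxed controls [9] and Markov chain approximation [17]. The new steps are a stability estimate that is uniform in the control under (1.4), a construction of $C^2$ test functions for a flow that need not be $C^2$, and the counterexamples.

Section 2 fixes the assumptions. Section 3 provides a replacement for the Doss–Sussmann transformation, and section 4 proves the stability estimate. Section 5 treats the value function and the Bellman principle, and section 6 the HJB equation. The counterexamples are in the appendix.

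## 2. Problem formulation and preliminaries

Let $(\Omega,P)$ be the product of the canonical Wiener spaces $(\Omega^W,P^W)$ and $(\Omega^B,P^B)$ of $W\in\mathbb R^d$ and $B\in\mathbb R^m$. Put $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_t$ and $\mathcal G_t=\mathcal F_t^W\vee\mathcal F_T^B$. By scaling we take $T=1$. Let $U$ be a compact metric space, and let $\mathcal A$ be the set of $U$-valued $\mathbf F^W$-progressive processes.

We write $Y_{s,t}=Y_t-Y_s$. The space $C_b^\gamma$ is the usual Hölder space of bounded functions with bounded derivatives. The columns of $\theta$ are $\theta_1,\dots,\theta_m$, and $\theta(X)\circ dB$ means $\theta(X)\,dB+\frac12\sum_jD\theta_j\theta_j(X)\,dt$. The following assumptions are in force in sections 3–6.

**(H1)** The functions $b:\mathbb R^n\times U\to\mathbb R^n$ and $\sigma:\mathbb R^n\times U\to\mathbb R^{n\times d}$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $u$.

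**(H2)** There are $\gamma>3/2$ and $\gamma'>1$ such that $\theta\in C_b^\gamma$ and $\partial_e\theta\in C_b^{\gamma'}$ for all $e\in\mathcal S$.

**(H3)** The function $H$ is bounded and continuous.

Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. Then $\sigma^0(x):=\Pi\sigma(x,u)$ does not depend on $u$.

Fix $\beta\in(\frac12,1)$ and $\varepsilon\in(0,\frac12]$ with $1+\beta<\gamma$ and $1+\varepsilon<\gamma'$. Then fix $a<\frac12$ and $\kappa>0$ such that

$$a(1+2\beta)\ge1+\kappa,\qquad a(2+\varepsilon)\ge1+\kappa,\qquad a\ge\tfrac25+\kappa. \tag{2.1}$$

It follows that $a(2+\beta)\ge1+\kappa$, that $a(1+\beta)\ge\frac12+\kappa$, and that $\kappa<\beta/2$.

The *grid of mesh* $h=2^{-k}$ is $h\mathbb Z\cap[0,1]$. A *dyadic interval* joins two consecutive points of some grid. We write $t_h$ for the first grid point $\ge t$, and $[t]$ for the last grid point $\le t$.

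## 3. A substitute for the Doss–Sussmann transformation

For $s,t$ in either order, let $\mathbb B^{ij}_{s,t}=\int_s^tB^i_r\circ dB^j_r-B_s^iB^j_{s,t}$. Chen's relation $\mathbb B_{s,t}=\mathbb B_{s,\tau}+\mathbb B_{\tau,t}+B_{s,\tau}\otimes B_{\tau,t}$ holds for all triples. Almost surely (see [12, Chapter 3]),

$$|B_{s,t}|\le C(\omega)|t-s|^a,\qquad|\mathbb B_{s,t}|\le C(\omega)|t-s|^{2a}. \tag{3.1}$$

In place of the flow of $\theta$ we use its Taylor approximation

$$\Xi_{s,t}(x)=x+\theta(x)B_{s,t}+\theta^{(2)}(x)\mathbb B_{s,t},\qquad \theta^{(2)}\mathbb B:=\sum_{i,j}D\theta_j\theta_i\,\mathbb B^{ij}.$$

**Lemma 3.1.** *Suppose that (3.1) holds, and let $s,\tau,t$ lie, in any order, in an interval of length $\ell$. Then*

$$\Xi_{\tau,t}(\Xi_{s,\tau}(x)+z)=\Xi_{s,t}(x)+z+D\theta(x)z\,B_{\tau,t}+O\big(\ell^{1+\kappa}+\ell^a(|z|\wedge|z|^{1+\beta})\big).$$

*Proof.* Put $y=\Xi_{s,\tau}(x)+z$. By Chen's relation, $\Xi_{\tau,t}(y)-\Xi_{s,t}(x)-z$ equals

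$$[\theta(y)-\theta(x)-D\theta(x)\theta(x)B_{s,\tau}]B_{\tau,t}+[\theta^{(2)}(y)-\theta^{(2)}(x)]\mathbb B_{\tau,t}.$$

Expand $\theta(y)$ to first order, and use $\theta^{(2)}\in C_b^\beta$ and $|y-x|\le C\ell^a+|z|$. The bound follows by treating $|z|\le\ell^a$ and $|z|>\ell^a$ separately. ∎

The map $\Xi_{s,t}$ is in general only Hölder continuous, so stability requires a better approximation. For a dyadic interval $I=[s,t]$ of length $\ell$, put $\xi_r=(1,\ell^{-1/2}W_{s,r},\ell^{-1/2}B_{s,r})$. Let $\mathcal P$ be the convex set of matrices $p=(x,\Sigma,\Theta)\in\mathbb R^{n\times(1+d+m)}$ with $|\Sigma|,|\Theta|\le3(\|\sigma\|_\infty+\|\theta\|_\infty)+1$. We identify $x\in\mathbb R^n$ with $(x,0,0)$, and define

$$G_I(p)=\int_I\theta(p\,\xi_r)\circ dB_r,\qquad p_I(x)=\big(x,\sqrt\ell\,\sigma^0(x),\sqrt\ell\,\theta(x)\big).$$

**Lemma 3.2.** *Suppose that $\theta$ has compact support. There are a version of $G_I$ and a random variable $K_I$, both depending only on the increments of $(W,B)$ in $I$, such that $EK_I^q\le C_q\ell^{q/2}$ for all $q\ge2$ and, almost surely:*

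(i) *$\|DG_I\|_{C_b^\beta(\mathcal P)}+\|\partial_eDG_I\|_{C_b^\varepsilon(\mathcal P)}\le K_I$ for all unit vectors $e\in\mathcal S$;*

(ii) *$G_I(x)=\theta(x)B_{s,t}$ and $DG_I(x)p'=\sum_jD\theta_j(x)\,p'\int_I\xi_r\circ dB^j_r$ for all $x\in\mathbb R^n$;*

(iii) *if $I'=[s,\tau]$ and $I''=[\tau,t]$ are the halves of $I$, then for all $x$,*

$$G_I(p_I(x))=G_{I'}(p_{I'}(x))+G_{I''}\big(p_{I''}(x)+\sigma^0(x)W_{s,\tau}+\theta(x)B_{s,\tau}\big).$$

*Proof.* Let $f(r,y)$ and $D_yf(r,y)$ be continuous and of polynomial growth, with $|f(r,y)|\le A(1+|y|)^k$. We claim that

$$\Big\|\int_If(r,\ell^{-1/2}B_{s,r})\circ dB^j_r\Big\|_q\le C_{q,k}A\,\ell^{1/2}. \tag{3.2}$$

By scaling, take $I=[0,1]$. The integral is the average of the forward and backward integrals, and the forward one is bounded by the Burkholder–Davis–Gundy inequality. The backward one is $-\int_0^1f(1-r,\hat B_r)\,d\hat B^j_r$, where $\hat B_r=B_{1-r}$. In its own filtration, $\hat B$ is a Brownian motion plus the drift $-\hat B_r(1-r)^{-1}dr$. Since $\int_0^1(1+|B_r|)^k|B_r|r^{-1}dr$ has all moments, (3.2) follows.

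Let $g$ be smooth with support in a fixed ball, let $\pi$ be a polynomial of degree at most two, and let $\nu\in(0,1)$. For $p=(x,\Sigma,\Theta)$ and $p'$ in $\mathcal P$ with $|p-p'|\le1$, the values $g(p\xi)$ and $g(p'\xi)$ vanish unless $|x|\le C|\xi|$. Hence, for every $k$,

$$|(g(p\xi)-g(p'\xi))\pi(\xi)|\le C_k\|g\|_{C_b^\nu}|p-p'|^\nu(1+|x|)^{-k}|\xi|^{k+3}.$$

The same bound without $|p-p'|^\nu$ holds for $g(p\xi)\pi(\xi)$. Apply (3.2) conditionally on $W$, use Kolmogorov's criterion on unit cubes, and sum over the cubes. For $\nu'<\nu$, the $C_b^{\nu'}(\mathcal P)$ norm of $p\mapsto\int_Ig(p\xi_r)\pi(\xi_r)\circ dB_r^j$ then has $L^q$ norm at most $C\ell^{1/2}\|g\|_{C_b^\nu}$.

For smooth $\theta$, the fields $G_I$, $DG_I$ and $\partial_eDG_I$ are of this form, with $g$ a component of $\theta$, $D\theta$ and $\partial_eD\theta$, respectively. This gives (i). Part (ii) is immediate, and (iii) follows by splitting the integral at $\tau$. For general $\theta$, mollify. The field is linear in $\theta$, and the mollifications converge in Hölder norms with exponents above those in (i). So the fields converge in the norms of (i), and all assertions pass to the limit. ∎

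Let $\theta^{[k]}$, $k\in\mathbb N$, be $\theta$ times a smooth compactly supported function equal to $1$ near $\{|x|\le k\}$. For each of these fields, $\sum_IE(|I|^{-a}K_I)^q<\infty$ when $q$ is large. Hence there is a set $\Omega_0\subset\Omega^B$ of full measure with the following properties for $\omega\in\Omega_0$. The bounds (3.1) hold. For every $\theta^{[k]}$, Lemma 3.2(i)–(iii) hold $P^W$-a.s., and for all dyadic $I=[s,t]$,

$$E^WK_I^2\le C(\omega,k)|I|^{2a},\qquad E^W\!\int_IW_{s,r}\,dB^j_r=0. \tag{3.3}$$

From now on $\omega\in\Omega_0$ is fixed unless otherwise stated. Thus $B$ and $\mathbb B$ are deterministic. Constants may depend on $\omega$, but never on the control or the mesh.

## 4. Control systems with frozen noise

The comparison proof will need relaxed controls. Let $\bar U$ be the space of measurable maps $[0,1]\to U$, with convergence in measure, and let $\mathfrak h=L^2([0,1];\mathbb R^d)$. For $\bar u\in\bar U$ and $f\in\mathfrak h$, put

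$$b(x,\bar u)=\int_0^1b(x,\bar u(z))\,dz,\qquad\sigma(x,\bar u)f=\int_0^1\sigma(x,\bar u(z))f(z)\,dz.$$

These coefficients are bounded and Lipschitz in $x$, and continuous in $\bar u$ uniformly in $x$. Their generator is $\mathcal L^{\bar u}=\int_0^1\mathcal L^{\bar u(z)}dz$.

A *system* is a filtered probability space carrying a cylindrical Wiener process $\mathsf W$ on $\mathfrak h$ and a progressive $\bar U$-valued control $\alpha$. Applying $\mathsf W$ to constant functions gives a $d$-dimensional Brownian motion $W$, and $\Pi\sigma(x,\alpha_r)\,d\mathsf W_r=\sigma^0(x)\,dW_r$. Each $\alpha\in\mathcal A$ defines a system in which only $W$ is used. We write $E_s$ for conditional expectation at time $s$.

Call a random variable $\rho$ *$L$-small on $[s,t]$* if, almost surely,

$$E_s|\rho|^2\le L^2(t-s)^{4a},\qquad|E_s\rho|\le L(t-s)^{1+\kappa}.$$

**Lemma 4.1.** *Let $X$ and $N$ be adapted processes on the grid of mesh $h$, from some grid time on. Put $R_{s,t}=X_t-\Xi_{s,t}(X_s)-N_{s,t}$. Suppose that, for consecutive grid points, $E_s|N_{s,t}|^2\le L^2h$, $|E_sN_{s,t}|\le Lh$, and $R_{s,t}$ is $L$-small. Then there is $C=C(L)$ such that, for all grid points $s<t$, $R_{s,t}$ is $C$-small and $E_s|X_{s,t}|^2\le C(t-s)^{2a}$.*

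*Proof.* Put $\ell=t-s$. By orthogonality, $E_s|N_{s,t}|^2\le4L^2\ell$ and $|E_sN_{s,t}|\le L\ell$. We show by induction on the number of steps that $R_{s,t}$ is $A$-small whenever $A\ell^\kappa\le1$, for a suitable $A\ge L$.

Split $[s,t]$ at a grid point $\tau$ into two parts of length at most $2\ell/3$. By induction, $z=N_{s,\tau}+R_{s,\tau}$ satisfies $E_s|z|^2\le C\ell$ and $|E_sz|\le C\ell$, with $C$ independent of $A$. By Lemma 3.1, $R_{s,t}-R_{s,\tau}-R_{\tau,t}$ is therefore $C$-small on $[s,t]$. Since $R_{\tau,t}-E_\tau R_{\tau,t}$ is orthogonal to $R_{s,\tau}$, we get

$$(E_s|R_{s,t}|^2)^{1/2}\le\big((\tfrac23)^{2a-1/2}A+1+C\big)\ell^{2a},\qquad|E_sR_{s,t}|\le\big((\tfrac23)^\kappa A+C\big)\ell^{1+\kappa}.$$

The induction closes for large $A$, and the bound on $X_{s,t}$ follows. A longer interval is a union of boundedly many short intervals or single steps. This gives $E_s|X_{s,t}|^2\le C$, which suffices there. ∎

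**Definition 4.2.** *An adapted process $X$ on the grid of mesh $h$ is an $(h,L)$-solution of a system if, for consecutive grid points $s<t$,*

$$X_t=\Xi_{s,t}(X_s)+\int_s^tb(X_s,\alpha_r)\,dr+\int_s^t\sigma(X_s,\alpha_r)\,d\mathsf W_r+\rho_{s,t}, \tag{4.1}$$

*with $\rho_{s,t}$ $L$-small. The case $\rho=0$ is called the Euler scheme.*

Lemma 4.1 applies to such $X$, with $N^X=\int b(X_{[r]},\alpha_r)\,dr+\int\sigma(X_{[r]},\alpha_r)\,d\mathsf W_r$. Replacing $X_{[r]}$ by $X_s$ in $N^X_{s,t}$ produces a $C$-small error. So the restriction of $X$ to any coarser grid, of mesh $h'$, is an $(h',C(L))$-solution.

The next theorem is the central estimate.

**Theorem 4.3.** *Let $X$ and $Y$ be $(h,L)$-solutions of the same system, started at a grid time $s_0$.*

(i) *If $\theta$ is replaced by $\theta^{[k]}$, then for small $h$,*

$$\max_t\|X_t-Y_t\|_2\le C(L,k)\big(\|X_{s_0}-Y_{s_0}\|_2+h^\kappa\big).$$

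(ii) *For all $L,\eta>0$ there is $\delta>0$, independent of the system and of $s_0$, with the following property. If $\|X_{s_0}\|_2\le L$ and $h+\|X_{s_0}-Y_{s_0}\|_2\le\delta$, then $\max_tP(|X_t-Y_t|>\eta)\le\eta$.*

*Proof.* We first prove (i), writing $\theta$ for $\theta^{[k]}$. Put $Z=X-Y$, and fix a dyadic interval $J\subset[s_0,1]$ with $|J|\ge h$. Below, $I=[s,t]\subset J$ is dyadic with length at least $h$. Define

$$\Gamma_I=Z_{s,t}-(N^X-N^Y)_{s,t}-\big[G_I(p_I(X_s))-G_I(p_I(Y_s))\big].$$

Let $A$ be the least constant such that $\|\Gamma_I\|_2\le A|I|^{1/2}$ and $\|E_s\Gamma_I\|_2\le A|I|$ for all these $I$. Put

$$\mathfrak m=h^\kappa+\max_{t\in J}\|Z_t\|_2,\qquad\mathcal N=\mathfrak m+A.$$

We use throughout that $K_I$ is independent of the past at time $s$, together with (3.3).

*Step 1: increments.* Let $|I|=\ell$. Taylor's formula and Lemma 3.2(i),(ii) give

$$G_I(p_I(x))=\Xi_{s,t}(x)-x+\sum_jD\theta_j(x)\sigma^0(x)\int_IW_{s,r}\,dB^j_r+O(K_I\ell^{(1+\beta)/2}).$$

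The sum is centered and is $O(K_I\ell^{1/2})$. Comparing with (4.1), we find that

$$\Gamma_I\ \text{is $C$-small whenever } |I|=h. \tag{4.2}$$

Integrating $DG_I$ along a segment, we also have

$$G_I(p_I(X_s))-G_I(p_I(Y_s))=(\theta(X_s)-\theta(Y_s))B_{s,t}+O(K_I\ell^{\beta/2}|Z_s|).$$

Put $d_I=Z_{s,t}-(\sigma^0(X_s)-\sigma^0(Y_s))W_{s,t}-(\theta(X_s)-\theta(Y_s))B_{s,t}$. The Lipschitz bounds on $b,\sigma$ and the definition of $A$ yield

$$\|d_I\|_2\le C\mathcal N\ell^{1/2},\qquad\|E_sd_I\|_2\le C\mathcal N\ell^{a+\beta/2},\qquad\|Z_{s,t}\|_2\le C\mathcal N\ell^a. \tag{4.3}$$

Finally, $|\theta(X)_{s,t}-\theta(Y)_{s,t}|\le C|Z_{s,t}|+C|Z_s||Y_{s,t}|^\beta$. By Lemma 4.1,

$$\|\theta(X)_{s,t}-\theta(Y)_{s,t}\|_2\le C\mathcal N\ell^{a\beta}. \tag{4.4}$$

*Step 2: the defect of additivity.* Let $I$ have halves $I'=[s,\tau]$ and $I''=[\tau,t]$, each of length $\ell\ge h$. Put $\delta_I=\Gamma_I-\Gamma_{I'}-\Gamma_{I''}$. We claim that

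$$\|\delta_I\|_2\le C\mathcal N\ell^{1/2+\kappa},\qquad\|E_s\delta_I\|_2\le C\mathcal N\ell^{1+\kappa}. \tag{4.5}$$

Write $G=G_{I''}$, $K=K_{I''}$ and $w=\ell^a+|W_{s,\tau}|$. Put

$$p^X=p_{I''}(X_s)+\sigma^0(X_s)W_{s,\tau}+\theta(X_s)B_{s,\tau},\qquad\Delta^X=p_{I''}(X_\tau)-p^X,$$

and define $p^Y,\Delta^Y$ likewise. Then

$$|p^X-X_s|+|p^Y-Y_s|\le Cw,\qquad|p^X-p^Y-Z_s|\le Cw|Z_s|,\qquad E_s(|\Delta^X|^2+|\Delta^Y|^2)\le C\ell^{2a}.$$

With $p_\lambda=p^Y+\lambda(p^X-p^Y)$, Lemma 3.2(iii) gives $\delta_I=\delta^1+\delta^2$, where

$$\delta^1=G(p^X+\Delta^X)-G(p^X+\Delta^Y),\qquad\delta^2=\int_0^1[DG(p_\lambda+\Delta^Y)-DG(p_\lambda)](p^X-p^Y)\,d\lambda.$$

Consider $\delta^1$. The difference $\Delta=\Delta^X-\Delta^Y$ has components

$$d_{I'},\qquad\sqrt\ell\,(\sigma^0(X)-\sigma^0(Y))_{s,\tau},\qquad\sqrt\ell\,(\theta(X)-\theta(Y))_{s,\tau}.$$

Thus $\|\Delta\|_2\le C\mathcal N\ell^{1/2}$ and $\|\delta^1\|_2\le C\mathcal N\ell^{a+1/2}$. Moreover,

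$$\delta^1=DG(X_s)\Delta+O\big(K(w+|\Delta^X|+|\Delta^Y|)^\beta|\Delta|\big).$$

By the conditional Cauchy–Schwarz inequality, $E_s$ of the error has $L^2$ norm at most $C\mathcal N\ell^{a+a\beta+1/2}$. By Lemma 3.2(ii), $DG(X_s)\Delta$ is a sum of three terms, one for each component of $\Delta$.

- The first is $D\theta(X_s)d_{I'}B_{\tau,t}$. By (4.3), its conditional mean has norm at most $C\mathcal N\ell^{2a+\beta/2}$.
- The second has conditional mean zero, by (3.3).
- The third contains $\mathbb B_{\tau,t}$ and has norm at most $C\mathcal N\ell^{2a+a\beta}$, by (4.4).

All these exponents are at least $a(2+\beta)\ge1+\kappa$.

Consider $\delta^2$. We have $|\delta^2|\le CK|\Delta^Y|^\beta(1+w)|Z_s|$. Since $\beta<1$, the conditional Hölder inequality gives $\|\delta^2\|_2\le C\mathcal N\ell^{a(1+\beta)}$. To estimate the conditional mean, write $\Delta^Y=M+Q$, where

$$M=(\mathrm{Id}-\Pi)\int_s^\tau\sigma(Y_{[r]},\alpha_r)\,d\mathsf W_r\in\mathcal S.$$

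Then $E_sM=0$ and $E_s|M|^q\le C_q\ell^{q/2}$. The first component of $Q$ is

$$\int_s^\tau b(Y_{[r]},\alpha_r)\,dr+\int_s^\tau(\sigma^0(Y_{[r]})-\sigma^0(Y_s))\,dW_r+\theta^{(2)}(Y_s)\mathbb B_{s,\tau}+R_{s,\tau},$$

and its other components are $O(\sqrt\ell\,|Y_{s,\tau}|)$. So $E_s|Q|^2\le C\ell^{4a}$ by Lemma 4.1. With $y_\lambda=Y_s+\lambda Z_s$, Lemma 3.2(i) gives

$$DG(p_\lambda+M+Q)-DG(p_\lambda)=\partial_MDG(y_\lambda)+O\big(K|Q|^\beta+K|M|(|M|+w)^\varepsilon\big).$$

Hence the integrand in $\delta^2$ equals

$$\partial_MD\theta(y_\lambda)Z_s\,B_{\tau,t}+O\Big(K|Z_s|\big[(|Q|^\beta+|M|(|M|+w)^\varepsilon)(1+w)+|M|w\big]\Big).$$

The first term is linear in $M$ with coefficients known at time $s$, so its conditional mean vanishes. Therefore

$$|E_s\delta^2|\le C|Z_s|\big(\ell^{a(1+2\beta)}+\ell^{a(2+\varepsilon)}\big).$$

By (2.1), this proves (4.5). The two exponents in (H2) are used precisely here.

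*Step 3: summation.* The variable $\Gamma_I$ is the sum of the $\Gamma$'s of its subintervals of length $h$ and the $\delta$'s of its longer dyadic subintervals. Within each generation, subtract the conditional means and use orthogonality. Then sum the geometric series over generations. By (4.2) and (4.5),

$$A\le Ch^\kappa+C\mathcal N|J|^\kappa.$$

Thus $\mathcal N\le C\mathfrak m$ if $|J|$ is small. By (4.3) and binary decomposition, $\|Z_t-Z_{\min J}\|_2\le C\mathfrak m|J|^a$ for all grid points $t\in J$. So there is a dyadic length $\ell_0$ such that

$$\mathfrak m\le(1+C|J|^a)\big(\|Z_{\min J}\|_2+h^\kappa\big)\qquad\text{whenever }|J|\le\ell_0.$$

For $h\le\ell_0$, partition $[s_0,1]$ into dyadic intervals of length $\ell_0$ and at most one of each smaller length. The product of the corresponding factors is bounded, which proves (i).

*Step 4: localization.* Let $\tau$ be the first grid time with $|X_\tau|>k$. By Lemma 4.1,

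$$P(\tau\le1)\le P(|X_1|>k/2)+P(\tau\le1,\ |X_1-X_\tau|>k/2)\le C(L)k^{-2}.$$

Follow $X$ up to $\tau$, and afterwards follow the Euler scheme for $\theta^{[k]}$. This gives an $(h,L)$-solution for $\theta^{[k]}$. Do the same for $Y$. Choosing $k$ large and then $\delta$ small, we deduce (ii) from (i). ∎

Let $X^{h;s,x,\alpha}$ be the Euler scheme started from $x$ at time $s_h$.

**Corollary 4.4.** (a) *As $h\to0$, $X^{h;s,x,\alpha}_{t_h}$ converges in probability to a limit $X^{s,x,\alpha}_t$. The convergence is uniform over systems, over $s\le t$, and over bounded sets of $x$.*

(b) *The limit is continuous in probability in $(s,x)$, uniformly over systems. It is also continuous under convergence of $\alpha$ in measure.*

(c) *With $\ell=t-s$,*

$$X^{s,x,\alpha}_t=\Xi_{s,t}(x)+\int_s^tb(x,\alpha_r)\,dr+\int_s^t\sigma(x,\alpha_r)\,d\mathsf W_r+\rho,\qquad\|\rho\|_2\le C\ell^{2a},\quad|E\rho|\le C\ell^{1+\kappa}.$$

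(d) *Suppose that $s$ is dyadic, that $Y_s=x$, and that $Y$ is an $(h,L)$-solution on all fine grids, with $L$ fixed. Then $Y_t=X_t^{s,x,\alpha}$ a.s. for dyadic $t$.*

*Proof.* A finer Euler scheme restricts to an $(h,C)$-solution. By Lemma 4.1 it moves by $O(\ell^a)$ in $L^2$ during a time $\ell$. So Theorem 4.3(ii) gives (a), (d) and the first part of (b). For fixed $h$ the scheme is continuous in $\alpha$, and the uniformity in (a) gives the rest of (b). Part (c) follows from Lemma 4.1 as $h\to0$. ∎

## 5. The value function and the Bellman principle

We first identify the frozen process with the solution of (1.1). This needs an argument because the Stratonovich correction is only Hölder continuous.

**Proposition 5.1.** *For $\alpha\in\mathcal A$ and each $(s,x)$, equation (1.1) has a unique $\mathbf F$-adapted solution $X$. For each $t\ge s$ and almost every $\omega$, we have $X_t(\cdot,\omega)=X_t^{s,x,\alpha}$, $P^W$-a.s.*

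*Proof.* In this proof $\omega$ varies. By Corollary 4.4(a) and Fubini's theorem, the Euler schemes $X^h$ converge in probability on $\Omega$. Sum (4.1) over the grid. The sum of the terms $\theta^{(2)}(X^h_r)(\mathbb B_{r,r+h}-\frac h2\mathrm{Id})$ is a martingale with second moment $O(h)$. The remaining terms converge to the Itô form of (1.1), since the coefficients are bounded and continuous. This proves existence.

Let $X$ be any solution. Define $\rho$ by (4.1) on a step $[r,r']$ of length $h$. Expanding $\theta$ to first order and integrating by parts, we obtain

$$\rho=\sum_jD\theta_j(X_r)\int_r^{r'}B^j_{v,r'}\,\sigma(X_r,\alpha_v)\,dW_v+\int_r^{r'}(\sigma(X_v,\alpha_v)-\sigma(X_r,\alpha_v))\,dW_v+\rho',$$

with $\|\rho'\|_q\le C_qh^{1+\beta/2}$ for all $q$. Both integrals are martingale increments in the filtration $(\mathcal G_t)$. Thus

$$\|\rho\|_q\le C_qh,\qquad\|E\{\rho\mid\mathcal G_r\}\|_q\le C_qh^{1+\beta/2}.$$

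Recall that $2a<1$ and $\kappa<\beta/2$. By Markov's inequality with large $q$, the two inequalities defining $1$-smallness, conditioned on $\mathcal G_r$, hold at every step with probability tending to one.

Switch to the Euler scheme at the first step where one of them fails. For almost every $\omega$ this gives an $(h,1)$-solution. Its initial value $X_{s_h}$ tends to $x$ in $L^2(P^W)$ for almost every $\omega$, because $\sum_hE|X_{s_h}-x|^2<\infty$. Theorem 4.3(ii) now shows that $X_t$ is the limit of the Euler schemes. ∎

For $\omega\in\Omega_0$, define

$$v(s,x)=\inf_{\alpha\in\mathcal A}E^WH(X_1^{s,x,\alpha}).$$

**Theorem 5.2** (Bellman principle). *The field $v$ is a bounded continuous version of $V$, and $v(s,x)$ depends only on the increments of $B$ after $s$. For all $\omega\in\Omega_0$, $s\le t$ and $x$,*

$$v(s,x)=\inf_{\alpha\in\mathcal A}E^Wv(t,X_t^{s,x,\alpha}). \tag{5.1}$$

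*In particular, $v(s,x)=\operatorname{essinf}_{\alpha\in\mathcal A}E\{v(t,X_t)\mid\mathcal F_1^B\}$ a.s., where $X$ solves (1.1).*

*Proof.* Continuity follows from Corollary 4.4(b), together with the tightness given by Corollary 4.4(c). Let $\mathcal A_0\subset\mathcal A$ be countable and dense for convergence in measure. By Corollary 4.4(b), the infimum defining $v$ may be taken over $\mathcal A_0$, for every $\omega\in\Omega_0$. Proposition 5.1 then shows that $v(s,x)$ is the essential infimum (1.2). The Euler schemes use only increments after $s$, which gives the measurability claim.

Let $\mathcal A_h\subset\mathcal A$ consist of the controls that are constant on each step of the grid. These sets increase as $h\downarrow0$, and their union is dense [16, Lemma 3.2.6]. For grid times $s$, put $v^h(s,x)=\inf_{\mathcal A_h}E^WH(X_1^{h;s,x,\alpha})$. This is a discrete-time problem with continuous transitions and compact $U$, so backward induction gives

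$$v^h(s_h,x)=\inf_{\alpha\in\mathcal A_h}E^Wv^h(t_h,X_{t_h}^{h;s,x,\alpha}).$$

By Corollary 4.4(a),(b) and Dini's theorem, $v^h(t_h,\cdot)\to v(t,\cdot)$ locally uniformly. Letting $h\to0$ and using Corollary 4.4 again proves (5.1). The last assertion follows by using $\mathcal A_0$ as before. ∎

## 6. Stochastic HJB equation

As in [19, 4, 3], test functions are transported along the characteristics. We restart the characteristics at the time of contact, so that they never have to be differentiated.

**Definition 6.1.** *Fix $\omega$. A continuous function $v$ is a viscosity subsolution (resp., supersolution) of (1.3) if the following holds for all $s<1$, $x\in\mathbb R^n$, $c\in\mathbb R$ and $\psi\in C^2(\mathbb R^n)$. Whenever*

$$(t,y)\mapsto v(t,y)-\psi(\Xi_{t,s}(y))-c(t-s)$$

*has a local maximum (resp., minimum) at $(s,x)$ relative to $[s,1]\times\mathbb R^n$, we have*

$$c+\inf_{u\in U}\mathcal L^u\psi(x)\ge0\quad(\text{resp., }\le0).$$

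*A random field is a stochastic viscosity solution if, for almost every $\omega$, it is both a subsolution and a supersolution and equals $H$ at time $1$.*

If $\theta\in C_b^4$, then $\Xi_{t,s}$ differs from the inverse flow of $\theta$ by $O((t-s)^{1+\kappa})$, and this error can be absorbed in $c$. In that case Definition 6.1 is the $\omega$-wise form of [4, Definition 7.3], written with the one-sided tests customary for parabolic equations.

### 6.1. Existence

**Proposition 6.2.** *For $\omega\in\Omega_0$, the function $v$ of Theorem 5.2 is a subsolution and a supersolution.*

*Proof.* We may assume that $\psi$ has compact support. Write $\ell=t-s$ and $X_t=X_t^{s,x,\alpha}$, and put $N=\int_s^tb(x,\alpha_r)\,dr+\int_s^t\sigma(x,\alpha_r)\,dW_r$. Corollary 4.4(c) and Lemma 3.1, applied to the times $s,t,s$, give

$$\Xi_{t,s}(X_t)=x+N+\tilde\rho,\qquad\|\tilde\rho\|_2\le C\ell^{2a},\quad|E\tilde\rho|\le C\ell^{1+\kappa}.$$

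Since $2a>\frac12$, the term $\tilde\rho$ changes the expectation of $\psi$ by $o(\ell)$. Itô's formula for $\psi(x+N)$ then gives, uniformly in $\alpha$,

$$E\psi(\Xi_{t,s}(X_t))=\psi(x)+E\int_s^t\mathcal L^{\alpha_r}\psi(x)\,dr+o(\ell).$$

Also $P(|X_t-x|>\eta)\le C_\eta(\ell^2+\ell^{4a})=o(\ell)$ for small $\ell$. As $v$ is bounded, a local extremum may therefore be inserted in (5.1) at a cost $o(\ell)$. The infimum over $\alpha$ of the integral term is $\ell\inf_u\mathcal L^u\psi(x)$. Dividing by $\ell$ gives both inequalities. ∎

### 6.2. Comparison

A smooth function transported by $\Xi$ is in general no longer $C^2$. The next lemma restores the lost derivatives at a cost that is Lipschitz in time. In this subsection $\|\cdot\|$ is the norm of $C_b^{5/2}$.

**Lemma 6.3.** *Let $I=[s,t]$ have length $h$, and let $f\in C_b^{5/2}$. There is a continuous function $\varphi^f$ on $I\times\mathbb R^n$ with $\varphi^f(t)=f$ such that, for all $r,r'\in I$,*

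$$\|\varphi^f(r)-f\|\le Ch^\kappa\|f\|,\qquad\|\varphi^f(r')-\varphi^f(r)\circ\Xi_{r',r}\|_\infty\le Ch^\kappa|r'-r|\,\|f\|.$$

*Proof.* Let $\ell=|r-r'|$ and $\delta=\ell^{a-\kappa}$. Let $\varrho_\delta$ be a symmetric mollifier at scale $\delta$, and put $A_{r,r'}g=\varrho_\delta*(g\circ\Xi_{r,r'}-g)$. By Taylor's formula, $g\circ\Xi_{r,r'}-g=g_1+g_2+g_3$, where

$$g_1=Dg\,\theta B_{r,r'},\qquad g_2=Dg\,\theta^{(2)}\mathbb B_{r,r'}+\tfrac12D^2g(\theta B_{r,r'},\theta B_{r,r'}),$$

and

$$\|g_1\|_{C_b^{3/2}}\le C\ell^a\|g\|,\qquad\|g_2\|_{C_b^{1/2}}\le C\ell^{2a}\|g\|,\qquad\|g_3\|_\infty\le C\ell^{5a/2}\|g\|.$$

The usual mollifier estimates, with $\ell^a/\delta=\ell^\kappa$ and (2.1), give

$$\|A_{r,r'}g\|\le C\ell^\kappa\|g\|,\qquad\|g+A_{r,r'}g-g\circ\Xi_{r,r'}\|_\infty\le C\ell^a\delta^{3/2}\|g\|\le C\ell^{1+\kappa}\|g\|. \tag{6.1}$$

Set $\varphi(t)=f$ and $\varphi(s)=f+A_{s,t}f$. Bisect $I$ repeatedly. At the midpoint $\tau$ of a subinterval $[l,r]$, set

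$$\varphi(\tau)=\tfrac12\big[\varphi(l)+A_{\tau,l}\varphi(l)+\varphi(r)+A_{\tau,r}\varphi(r)\big].$$

At generation $j$, the maximum of $\|\varphi\|$ grows by a factor of at most $1+C(2^{-j}h)^\kappa$, so it stays below $C\|f\|$. The maximum of $\|\varphi-f\|$ then grows by at most $C(2^{-j}h)^\kappa\|f\|$. This proves the first bound at all bisection points.

Put $e(r,r')=\|\varphi(r')-\varphi(r)\circ\Xi_{r',r}\|_\infty$. Composition on the right does not increase a supremum norm. So Lemma 3.1 with $z=0$ shows that, for times in an interval of length $\ell$, the function $e$ is symmetric and satisfies the triangle inequality up to errors $C\ell^{1+\kappa}\|f\|$. By (6.1), with $\ell=r-l$,

$$\varphi(\tau)-\varphi(l)\circ\Xi_{\tau,l}=\tfrac12\big[\varphi(r)-\varphi(l)\circ\Xi_{r,l}\big]\circ\Xi_{\tau,r}+O(\ell^{1+\kappa}\|f\|).$$

The same holds with $l$ and $r$ exchanged. Therefore

$$e(l,\tau)\vee e(\tau,r)\le\tfrac12e(l,r)+C\ell^{1+\kappa}\|f\|.$$

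Since $e(s,t)\le Ch^{1+\kappa}\|f\|$, induction gives $e(l,r)\le Ch^\kappa(r-l)\|f\|$ on every bisection interval.

An interval between two bisection points consists of two chains of bisection intervals with strictly monotone lengths. Join each chain starting from its shortest member. The errors in the triangle inequality form a geometric series, and the second bound follows. It implies uniform continuity in time, so $\varphi$ extends to $I$ with the same bounds. ∎

Let $\mathcal Q$ be either $\bar U$ or a single point of $\bar U$. In both cases $\{\mathcal L^{\bar u}:\bar u\in\mathcal Q\}$ is convex. Define *$\mathcal Q$-supersolutions* as in Definition 6.1, with the infimum taken over $\mathcal Q$. A supersolution of (1.3) is a $\bar U$-supersolution. If $v$ is a subsolution, then $-v$ is a $\{\bar u\}$-supersolution for every $\bar u\in\bar U$.

**Lemma 6.4.** *Let $v$ be a bounded continuous $\mathcal Q$-supersolution. For $h=t-s$ small, all $x$ and all $f\in C_b^{5/2}$,*

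$$v(s,x)\ge\inf_y\,(v(t,y)-f(y))+f(\Xi_{s,t}(x))+h\inf_{\bar u\in\mathcal Q}\mathcal L^{\bar u}f(x)-Ch^{1+\kappa/8}\|f\|.$$

*Neither $C$ nor the smallness of $h$ depends on $v$.*

*Proof.* Put $\epsilon=h^{\kappa/8}\|f\|$ and $F=\inf_{\mathcal Q}\mathcal L^{\bar u}f$, so that $\|F\|_{C_b^{1/2}}\le C\|f\|$. Mollifying $F$ at scale $h^{\kappa/4}$ gives $\tilde F$ with $\|F-\tilde F\|_\infty\le C\epsilon$ and $\|\tilde F\|\le Ch^{-\kappa/2}\|f\|$. Let $\varphi(r)=\varphi^f(r)+(t-r)\varphi^{\tilde F}(r)$. By Lemma 6.3, for $r\le r'$,

$$\|\varphi(r)-f\|\le C\epsilon,\qquad\varphi(r')-\varphi(r)\circ\Xi_{r',r}=-(r'-r)(F+O(\epsilon)), \tag{6.2}$$

and $\varphi(s)=f\circ\Xi_{s,t}+hF+O(h\epsilon)$.

For $\eta>0$, put $w(r,y)=v(r,y)-\varphi(r,y)+(C_1\epsilon+\eta)(t-r)$. It suffices to show that, for large $C_1$, the infimum of $w$ over $[s,t]\times\mathbb R^n$ equals that of $w(t,\cdot)$.

Suppose not, and let $\eta'>0$ be smaller than the gap. Choose $(r_0,y_0)$ with $w(r_0,y_0)<\inf w+\eta'/2$. Let $\chi$ be a translate of a fixed smooth bump with values in $[0,1]$, equal to $1$ at $y_0$ and supported in the unit ball around $y_0$. For small $h$ we have $|\varphi^\chi-\chi|\le\frac14$. Then $w-\eta'\varphi^\chi$ attains its minimum at some $(r,y)$ with $r<t$.

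Put $\psi=\varphi(r)+\eta'\varphi^\chi(r)$. By (6.2), Lemma 6.3 and the continuity of $F$, the function $v(r',y')-\psi(\Xi_{r',r}(y'))-c(r'-r)$ has a one-sided local minimum at $(r,y)$, with

$$c=-F(y)+(C_1-C)\epsilon+\eta-C\eta'.$$

On the other hand, $\inf_{\mathcal Q}\mathcal L^{\bar u}\psi(y)\ge F(y)-C\epsilon-C\eta'$. For $C_1\ge2C$ and small $\eta'$, this contradicts the supersolution property. ∎

**Lemma 6.5.** *Let $v$ be a bounded continuous $\mathcal Q$-supersolution, let $s<t$ be dyadic, and let $x\in\mathbb R^n$. There is a system with a $\mathcal Q$-valued control $\alpha$ such that $Ev(t,X_t^{s,x,\alpha})\le v(s,x)$.*

*Proof. Step 1: one transition.* Fix a step $[r,r']$ of length $h$ and a point $y$, and put $y'=\Xi_{r,r'}(y)$. Fix finitely many functions $g_i\in C_b^\infty$ which, on the unit ball, are the monomials of degrees one and two and the function $|z|^4$. Take the last of them to be at least $1$ outside the ball. Put $f_i=g_i(\cdot-y')$, so that $f_i(y')=0$.

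Let $\mathcal C$ be the convex set of vectors

$$\Big(\int v(r',\cdot)\,d\mu,\ \Big(\int f_i\,d\mu-h\mathcal L^{\bar u}f_i(y)\Big)_i\Big),$$

where $\mu$ is a finitely supported probability measure and $\bar u\in\mathcal Q$. We claim that, for a large constant $C_2$ and $\delta=C_2h^{1+\kappa/8}$, the set $\mathcal C$ meets $(-\infty,v(r,y)+h^2)\times\prod_i(-\delta,\delta)$.

Otherwise, separation gives $(\lambda,c)\ne0$ with $\lambda\ge0$ such that $f=\sum c_if_i$ satisfies

$$\inf(\lambda v(r',\cdot)-f)+h\inf_{\mathcal Q}\mathcal L^{\bar u}f(y)\ge\lambda v(r,y)+\lambda h^2+\delta\sum_i|c_i|.$$

This contradicts Lemma 6.4 applied to $\lambda v$. (For $\lambda=0$, pass to the limit $\lambda\downarrow0$ in that lemma.)

Take $(\mu,\bar u)$ as in the claim. Since $|y-y'|\le Ch^a$, the last function $g_i$ shows that $\mu$ gives mass $o(h)$ to the complement of the unit ball around $y'$. Move this mass to $y'$. We obtain a finitely valued random vector $\Delta$ with $|\Delta|\le1$ such that

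$$E\Delta=hb(y,\bar u)+o(h),\qquad E\Delta\Delta^T=h\sigma\sigma^*(y,\bar u)+o(h),\qquad E|\Delta|^4=o(h), \tag{6.3}$$

and $Ev(r',y'+\Delta)\le v(r,y)+o(h)$. The errors are uniform in $(r,y)$.

*Step 2: passage to the limit.* Iterate from $(s,x)$. This gives a chain $Y^h$ with finitely many states, controls $\alpha^h$, and the process $N^h$ of partial sums of the $\Delta$'s. We have $Ev(t,Y^h_t)\le v(s,x)+o(1)$, and Lemma 4.1 applies with zero one-step remainder.

By that lemma and Aldous's criterion, the step processes $(Y^h,N^h)$ are tight. By (6.3), their maximal jumps tend to zero in probability. Let $q^h_r$ be the image of Lebesgue measure under $\alpha^h_r$. The measures $q^h_r(du)\,dr$ lie in a compact set. Along a subsequence, the triple therefore converges in law to some $(Y,N,q_r(du)\,dr)$, with $Y,N$ continuous and $Ev(t,Y_t)\le v(s,x)$.

Take $q$ predictable in the filtration generated by the limit. Let $\alpha_r\in\bar U$ have law $q_r$. It can be chosen measurably by a quantile construction, after a Borel embedding of $U$ in $[0,1]$. If $\mathcal Q=\{\bar u\}$, take $\alpha=\bar u$.

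The moments (6.3) show that $M=N-\int b(Y_r,\alpha_r)\,dr$ is a continuous martingale with bracket $\int\Phi_r\Phi_r^*\,dr$, where $\Phi_r=\sigma(Y_r,\alpha_r)$. Adjoin an independent cylindrical Wiener process $\mathsf W'$. With $\Phi^+$ the pseudo-inverse, put

$$\mathsf W=\int\Phi^+\,dM+\int(\mathrm{Id}-\Phi^+\Phi)\,d\mathsf W'.$$

This is a cylindrical Wiener process, and $M=\int\Phi\,d\mathsf W$.

The conditional bounds of Lemma 4.1 pass to the limit at dyadic times. Indeed, test them against nonnegative bounded continuous functionals of the past, and use Fatou's lemma for second moments and uniform integrability for means. They extend to all times for $E_r|Y_{r,r'}|^2$ with $r$ dyadic, by continuity. Freezing the coefficients on each step now shows that $Y$ is an $(h,L)$-solution on all fine grids, with $L$ fixed. By Corollary 4.4(d), $Y_t=X_t^{s,x,\alpha}$. ∎

**Theorem 6.6** (comparison). *Let $\omega\in\Omega_0$. Let $v_1$ be a bounded subsolution and $v_2$ a bounded supersolution, with $v_1(1,\cdot)\le v_2(1,\cdot)$. Then $v_1\le v_2$.*

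*Proof.* For a constant control $\bar u$, the law of $X_t^{s,x,\bar u}$ does not depend on the system, because this is true of the Euler scheme. Lemma 6.5 for $-v_1$ and $\mathcal Q=\{\bar u\}$ therefore gives

$$v_1(s,x)\le Ev_1(t,X_t^{s,x,\bar u})\qquad\text{for all dyadic } s<t.$$

Now take any system whose control is finitely valued and constant on the steps of some grid. On a step $[r,r']$, the conditional law of $X_{r'}$ given the past is that of $X_{r'}^{r,y,\bar u}$, evaluated at $y=X_r$ and $\bar u=\alpha_r$. This holds for the Euler schemes and passes to the limit by Corollary 4.4(a),(b). Iterating, we obtain

$$v_1(s,x)\le Ev_1(1,X_1^{s,x,\alpha}). \tag{6.4}$$

Such controls are dense, so Corollary 4.4(b) extends (6.4) to every system. Apply it to the system given by Lemma 6.5 for $v_2$, with $\mathcal Q=\bar U$ and $t=1$. Then

$$v_1(s,x)\le Ev_1(1,X_1^{s,x,\alpha})\le Ev_2(1,X_1^{s,x,\alpha})\le v_2(s,x)$$

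for dyadic $s$. Continuity completes the proof. ∎

We can now state the main theorem.

**Theorem 6.7.** *Assume (H1)–(H3). Then (1.1) has a unique $\mathbf F$-adapted solution for every $\alpha\in\mathcal A$. The value function (1.2) has a bounded continuous version, which satisfies the Bellman principle (5.1). Up to indistinguishability, this version is the only stochastic viscosity solution of (1.3) whose paths are bounded and continuous.*

*Proof.* Combine Proposition 5.1, Theorem 5.2, Proposition 6.2 and Theorem 6.6. ∎

## 7. Appendix (two counterexamples)

Take $n=3$, $d=m=1$, $U=[0,1]$ and $H(x)=-(x_3^+\wedge1)$. Consider the two cases

$$\nu=1:\quad b=(1,u,0)^T,\ \ \sigma=0;\qquad\qquad\nu=2:\quad b=(1,0,0)^T,\ \ \sigma=(0,u,0)^T.$$

**Theorem 7.1.** *In either case, let $1<\gamma<1+\nu/2$. There is $\theta\in C_b^\gamma$ such that $D\theta\,\theta$ is Lipschitz and*

$$V(0,0)=0,\qquad\sup_{z>0}EV(0,(0,0,z))<0.$$

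*In particular, (1.1) is well posed for every control, but $V$ has no continuous version.*

For $\nu=1$ this shows that $3/2$ cannot be lowered in (H2). For $\nu=2$ and $\gamma\in(3/2,2)$, every assumption holds except the condition along $\mathcal S$. So the exponent in that condition cannot be lowered either.

*Proof. The coefficient.* Choose $\lambda>0$ with $\gamma-1+2\lambda<\nu/2$. Put

$$\delta_k=2^{-k},\qquad t_k=\sum_{j\ge k}\delta_j^\lambda,\qquad I_k=[t_{k+1},t_k].$$

Fix a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $\vartheta_k$ be its affine rescaling to $I_k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. For a large $k_0$ with $t_{k_0}\le1$, set $\theta=(0,0,g)^T$, where

$$g(t,y,z)=\sum_{k\ge k_0}\delta_k^\gamma\,\vartheta_k(t)\cos(y/\delta_k)\,\chi(z/\delta_k).$$

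The terms have disjoint supports, and the derivatives of order $j$ of the $k$th term are $O(\delta_k^{\gamma-j})$. Hence $g\in C_b^\gamma$ and $g\,\partial_zg$ is Lipschitz. Write the state as $(t,Y_t,Z_t)$. If $Z_0=0$, then $Z\equiv0$ for every control, so $V(0,0)=0$.

*The controls.* Let $Z_0=z>0$. Use the control $0$ up to time $t_{k_1+1}$, where $k_1\ge k_0$ is so large that $Z_{t_{k_1+1}}\ge2\delta_{k_1}$ with probability at least $7/8$.

For $k_0\le k\le k_1$, divide $I_k$ into $2n_k$ equal intervals, where $n_k=\lfloor\delta_k^{2\lambda-\nu}/2\rfloor$. Their length $\ell_k$ lies in $[\delta_k^{\nu-\lambda},2\delta_k^{\nu-\lambda}]$. Call them alternately *steering* and *holding* intervals.

Let $\varsigma$ assign a sign to each holding interval. Define $\alpha^\varsigma\in\mathcal A$ as follows. In each steering interval in $I_k$, use $u=1$ until $\cos(Y/\delta_k)$ equals the sign of the next holding interval. At all other times use $u=0$.

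For a holding interval $J\subset I_k$, put $\xi_J=\int_J\vartheta_k\,dB$, and let $\varsigma^*$ consist of the signs of the $\xi_J$. It is $\mathcal F_1^B$-measurable and takes finitely many values. Let $(Y,Z)$ be the solution for $\alpha^\varsigma$, evaluated at $\varsigma=\varsigma^*$. By the definition of the essential infimum,

$$EV(0,(0,0,z))\le-E(Z_1^+\wedge1). \tag{7.1}$$

*One stage.* On $I_k$, as long as $Z\ge\delta_k$, we have $dZ=\delta_k^\gamma\vartheta_k\cos(Y/\delta_k)\,dB$. Here and below, integrals are formed for fixed $\varsigma$ and then evaluated at $\varsigma^*$. We bound four exceptional probabilities, taking $k_0$ large.

1. For $\nu=1$, steering always succeeds, since $\ell_k\ge2\pi\delta_k$. For $\nu=2$, a failure requires a Brownian motion to stay in an interval of length $2\pi\delta_k$ for a time $\ell_k$. So some steering in $I_k$ fails with probability at most $Cn_k\exp(-c\delta_k^{-\lambda})$.

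2. The increments of $B$ on steering intervals are independent of $(W,\varsigma^*)$. Given $(W,\varsigma^*)$, their contribution to $\int\delta_k^\gamma\vartheta_k\cos(Y/\delta_k)\,dB$ is a Wiener integral with variance at most $\delta_k^{2\gamma}$. By Doob's inequality, its modulus reaches $\delta_k/2$ with probability at most $C\delta_k^{2\gamma-2}$.

3. After successful steering, a completed holding interval contributes $\delta_k^\gamma|\xi_J|\ge0$. An incomplete one contributes at most $2\delta_k^\gamma\sup_t|\int_{t_{k+1}}^t\vartheta_k\,dB|$ in modulus. This reaches $\delta_k/2$ with probability at most $C\delta_k^{2\gamma-2}$.

4. At least $n_k/4$ of the $\xi_J$ are independent $N(0,\ell_k)$ variables. By Chebyshev's inequality, outside an event of probability $C/n_k$,
$$\delta_k^\gamma\sum_J|\xi_J|\ge c\,\delta_k^\gamma n_k\sqrt{\ell_k}\ge c'\delta_k^{\gamma+3\lambda/2-\nu/2}\ge4\delta_k.$$

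Outside these events, $Z_{t_{k+1}}\ge2\delta_k$ implies that $Z>\delta_k$ throughout $I_k$ and that $Z_{t_k}\ge4\delta_k=2\delta_{k-1}$.

*Conclusion.* The four bounds are summable in $k$ and do not depend on $z$ or $k_1$. Fix $k_0$ so that their sum over $k\ge k_0$ is at most $1/8$. Since $g=0$ after time $t_{k_0}$, we obtain $Z_1\ge\delta_{k_0}$ with probability at least $3/4$. By (7.1),

$$EV(0,(0,0,z))\le-\tfrac34\delta_{k_0}\qquad\text{for every } z>0.$$

Since $|V|\le1$, a continuous version would contradict bounded convergence as $z\downarrow0$. ∎
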